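# A SHORT PROOF OF THE ASYMPTOTIC OPTIMALITY OF $C_L$: DISCRETE INDEX SET

Claude

*Autonomous unpublished manuscript*

*Abstract.* Li (1987) proved that Mallows' $C_L$ selects a linear estimate whose loss is asymptotically minimal, provided that the matrices are bounded in norm, the i.i.d. errors have $4m$ moments, and the $(-m)$th powers of the total risks have a sum tending to zero. We give a short, self-contained proof under the same conditions. The loss and the criterion are treated by a single estimate, and Whittle's moment inequalities are replaced by one binomial expansion. Li's general theorems on cross-validation and generalized cross-validation follow quickly under his additional conditions.

*Key words and phrases.* $C_L$, cross-validation, generalized cross-validation, linear estimates, martingale differences.

## 1. Introduction

Consider the model
$$\mathbf y_n=\mu_n+\mathbf e_n,$$
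where $\mu_n\in R^n$ is unknown and the coordinates $e_1,\dots,e_n$ of $\mathbf e_n$ are i.i.d. with mean $0$ and variance $\sigma^2>0$. Nonrandom $n\times n$ matrices $M_n(h)$, $h\in H_n$, define competing estimates $\hat\mu_n(h)=M_n(h)\mathbf y_n$. Least-squares fits and nearest-neighbor averages are the standard examples. The loss and the risk are
$$L_n(h)=n^{-1}\|\hat\mu_n(h)-\mu_n\|^2,\qquad R_n(h)=EL_n(h).$$

Put $\tau_n(h)=n^{-1}\operatorname{tr}M_n(h)$. We consider three rules for choosing $h$, assuming in each case that the minimum is attained.

(i) $C_L$ [Mallows (1973)] takes a minimizer $\hat h_M$ of
$$n^{-1}\|\mathbf y_n-\hat\mu_n(h)\|^2+2\sigma^2\tau_n(h). \tag{1.1}$$
For projection matrices this is $C_p$.

(ii) Generalized cross-validation [Craven and Wahba (1979)] takes a minimizer $\hat h_G$ of
$$n^{-1}\|\mathbf y_n-\hat\mu_n(h)\|^2\big/\big(1-\tau_n(h)\big)^2. \tag{1.2}$$

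(iii) Cross-validation [Allen (1974), Stone (1974)] takes a minimizer $\hat h_C$ of
$$n^{-1}\|\mathbf y_n-\tilde M_n(h)\mathbf y_n\|^2, \tag{1.3}$$
where $\tilde M_n(h)$ is the matrix of the delete-one predictors and has zero diagonal.

A rule $\hat h$ is *asymptotically optimal* if
$$L_n(\hat h)\big/\inf_{h\in H_n}L_n(h)\to1\quad\text{in probability.} \tag{1.4}$$
Let $\lambda(\cdot)$ be the largest singular value. The main theorem of Li (1987), his Theorem 2.1, states that $\hat h_M$ satisfies (1.4) if, for some natural number $m$,
$$\limsup_{n\to\infty}\ \sup_{h\in H_n}\lambda(M_n(h))<\infty, \tag{A.1}$$
$$Ee_1^{4m}<\infty, \tag{A.2}$$
$$\sum_{h\in H_n}\big(nR_n(h)\big)^{-m}\to0. \tag{A.3}$$
By (A.3), $\inf_h nR_n(h)\to\infty$. It also follows that, for large $n$, $H_n$ is countable and $R_n$ attains its minimum. We always take $n$ this large and let $\lambda$ be a bound for the norms in (A.1).

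Li reduces the theorem to four uniform estimates, two for linear forms and two for quadratic forms. He obtains them from the two inequalities in Theorem 2 of Whittle (1960), which carry the probabilistic difficulty and rest on symmetrization and bounds of Khintchine type. Other routes to such inequalities use Burkholder's inequality [Bai and Silverstein (2010), Lemma B.26], or Rosenthal's inequality and decoupling [Chen (2014)]. Andrews (1991) extended Li's results to heteroskedastic errors. The finite-sample analyses of Arlot and Bach (2009) and Cauchois, Ali and Duchi (2021) assume Gaussian errors, so they do not cover (A.2).

The proof below keeps Li's union bound over $H_n$ and simplifies the rest in two ways. First, the loss and the criterion are two instances of one quadratic polynomial whose mean is the risk, so one estimate replaces four. Second, that estimate follows from two applications of a lemma proved by expanding $(X+Y)^{2m}$. Beyond the binomial theorem, only the inequalities of Hölder, Minkowski and Markov are needed.

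No new moment inequality is claimed. Lemma 5.1 is a crude version, for even exponents, of an inequality of Rio (2009); see also Ricard and Xu (2016). Proving it by expansion is in the spirit of the usual inductive proof of Bonami's (1970) lemma. Writing a quadratic form as a martingale is classical, and Ziemann (2025) used this device to simplify the proof of the Hanson–Wright inequality. Ostrovsky and Sirota (2014) iterate martingale inequalities to bound polynomials. The contribution here is to reduce Li's theorem to the most elementary form of these ideas.

Section 2 treats $C_L$. Sections 3 and 4 treat generalized cross-validation and cross-validation, and Section 5 contains the remaining proofs. The complete proof of the main theorem consists of Sections 2 and 5.1. We do not revisit Li's results on Stein estimates or his verification of the conditions in examples.

## 2. $C_p$ and $C_L$

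Let $C_n(h)$ be the criterion (1.1) minus $n^{-1}\|\mathbf e_n\|^2$, so that $\hat h_M$ minimizes $C_n$. With $\mathbf d=\hat\mu_n(h)-\mu_n$, define
$$F_t(h)=\|\mathbf d\|^2-t\big\{\langle\mathbf e_n,\mathbf d\rangle-\sigma^2\operatorname{tr}M_n(h)\big\}.$$
The term in braces has mean zero, and $\mathbf y_n-\hat\mu_n(h)=\mathbf e_n-\mathbf d$. Hence
$$F_0(h)=nL_n(h),\qquad F_2(h)=nC_n(h),\qquad EF_t(h)=nR_n(h). \tag{2.1}$$
The one estimate we need is proved in Section 5.1.

**PROPOSITION 2.1.** *If (A.2) holds and $\lambda(M_n(h))\le\lambda$, then*
$$E\big(F_t(h)-nR_n(h)\big)^{2m}\le\big(c\,\sigma^2\,nR_n(h)\big)^m,\qquad t=0,2,$$
*where $c$ depends only on $m$, $\lambda$ and the law of $e_1/\sigma$.*

Fix $0<\delta<1$. By (2.1), Markov's inequality and a union bound, there is an event of probability at most
$$2\,(c\sigma^2/\delta^2)^m\sum_{h\in H_n}\big(nR_n(h)\big)^{-m} \tag{2.2}$$
outside which $L_n(h)/R_n(h)$ and $C_n(h)/R_n(h)$ lie in $[1-\delta,1+\delta]$ for every $h$. Put $\rho=(1+\delta)/(1-\delta)$. Outside that event, for every $h$,
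$$L_n(\hat h_M)\le\rho\,C_n(\hat h_M)\le\rho\,C_n(h)\le\rho^2L_n(h). \tag{2.3}$$
The bound (2.2) tends to zero by (A.3), and $\rho$ can be taken arbitrarily close to $1$.

Write $U_n\approx V_n$ when $\sup_{h\in H_n}|U_n(h)/V_n(h)-1|\to0$ in probability. We have obtained Li's theorem.

**THEOREM 2.1.** *Under (A.1)–(A.3), $L_n\approx R_n$, $C_n\approx R_n$, and $\hat h_M$ is asymptotically optimal.*

**REMARK 2.1.** Together, (2.2) and (2.3) form a finite-sample oracle inequality. An explicit value of $c$ is given in Section 5.1.

## 3. Generalized cross-validation

The other two criteria need to track the risk only where it is small. We add Li's condition
$$\inf_{h\in H_n}L_n(h)\to0\quad\text{in probability.} \tag{A.4}$$

**LEMMA 3.1.** *Assume (A.1)–(A.4). Let $\hat h$ minimize a random function $K_n\approx S_n$, where $S_n$ is positive and nonrandom. Suppose that $S_n(h_n)/R_n(h_n)\to1$ for every nonrandom sequence $h_n\in H_n$ with $R_n(h_n)\to0$ or $S_n(h_n)\to0$. Then $\hat h$ is asymptotically optimal.*

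Put $v_n(h)=n^{-1}\operatorname{tr}M_n(h)M_n'(h)$, and read $0/0$ as $0$. Li's conditions for generalized cross-validation are
$$\tau_n(h_n)^2/v_n(h_n)\to0\quad\text{whenever }v_n(h_n)\to0, \tag{A.5}$$
$$\sup_{h\in H_n}\tau_n(h)\le\gamma_1<1, \tag{A.6}$$
$$\sup_{h\in H_n}\tau_n(h)^2/v_n(h)\le\gamma_2<1, \tag{A.7}$$
with $\gamma_1,\gamma_2$ independent of $n$.

**THEOREM 3.1** [Li (1987), Theorem 3.2]. *Under (A.1)–(A.7), $\hat h_G$ is asymptotically optimal.*

Li passes through an auxiliary class of nil-trace estimates and compares it with the original class. Our proof instead expresses (1.2) directly in terms of $C_n$. It uses (A.6) only to ensure that $\tau_n(h)\ne1$, so that (1.2) is defined.

## 4. Cross-validation

Let $\tilde R_n(h)$ be the risk of $\tilde M_n(h)\mathbf y_n$. The further conditions are
$$\limsup_{n\to\infty}\ \sup_{h\in H_n}\lambda(\tilde M_n(h))<\infty, \tag{A.8}$$
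$$\sum_{h\in H_n}\big(n\tilde R_n(h)\big)^{-m}\to0, \tag{A.9}$$
$$\tilde R_n(h_n)/R_n(h_n)\to1\quad\text{whenever }R_n(h_n)\to0\text{ or }\tilde R_n(h_n)\to0. \tag{A.10}$$

**THEOREM 4.1** [Li (1987), Theorem 5.1]. *Under (A.1)–(A.4) and (A.8)–(A.10), $\hat h_C$ is asymptotically optimal.*

As in Li's paper, the reason is that (1.3) is the $C_L$ criterion for the delete-one matrices.

## 5. Proofs

### 5.1. The moment estimate

Write $N(X)=(EX^{2m})^{1/m}$ for the squared $L^{2m}$ norm. Then $N(XY)=N(X)N(Y)$ for independent $X$ and $Y$. Minkowski's inequality gives $N(X+Y)\le2N(X)+2N(Y)$ for any $X$ and $Y$.

**LEMMA 5.1.** *If $Y_0,\dots,Y_k$ have finite $2m$th moments and $E(Y_i\mid Y_0,\dots,Y_{i-1})=0$ for $i\ge1$, then*
$$N(Y_0+\dots+Y_k)\le4^m\sum_{i=0}^kN(Y_i).$$

**PROOF.** By induction, it is enough to show that $E(Y\mid X)=0$ implies $N(X+Y)\le z$, where $z=N(X)+4^mN(Y)$. Expand $E(X+Y)^{2m}$. The term linear in $Y$ vanishes. For $2\le j\le2m$, Hölder's inequality and the bounds $N(X),N(Y)\le z$ give
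$$|EX^{2m-j}Y^j|\le N(X)^{m-j/2}N(Y)^{j/2}\le N(Y)z^{m-1}.$$
The binomial coefficients sum to $4^m$, so
$$E(X+Y)^{2m}\le N(X)z^{m-1}+4^mN(Y)z^{m-1}=z^m.\qquad\square$$

**PROOF OF PROPOSITION 2.1.** Rescale so that $\sigma=1$, and drop $n$ and $h$ from the notation. For a matrix, let $\|\cdot\|^2$ denote the sum of the squared entries. With $\mathbf b=M\mu-\mu$ we have $\mathbf d=\mathbf b+M\mathbf e$ and $nR=\|\mathbf b\|^2+\|M\|^2$. Moreover,
$$F_t=\text{constant}+\langle\mathbf a,\mathbf e\rangle+\langle\mathbf e,G\mathbf e\rangle,\qquad\mathbf a=(2M'-tI)\mathbf b,\qquad G=(M'-tI)M.$$
Both matrices in parentheses have largest singular value at most $2\lambda+2$. Therefore
$$\|\mathbf a\|^2+\|G\|^2\le4(\lambda+1)^2\,nR. \tag{5.1}$$

Group the monomials of $F_t$ by their largest index. With $G=(g_{ij})$, this gives
$$F_t-EF_t=\sum_{i=1}^nY_i,\qquad Y_i=e_i\ell_i+g_{ii}(e_i^2-1),\qquad\ell_i=a_i+\sum_{j<i}(g_{ij}+g_{ji})e_j.$$
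Let $\kappa=\max\{N(e_1),N(e_1^2-1)\}$, which is finite by (A.2) and at least $1$. Since $e_i$ is independent of $\ell_i$, Lemma 5.1 applied to the sum defining $\ell_i$ yields
$$N(Y_i)\le2\kappa\{N(\ell_i)+g_{ii}^2\}\le2\cdot4^m\kappa^2\Big\{a_i^2+\sum_{j<i}(g_{ij}+g_{ji})^2+g_{ii}^2\Big\}.$$
The expressions in the last braces add up, over $i$, to at most $2(\|\mathbf a\|^2+\|G\|^2)$.

Each $Y_i$ is a function of $e_1,\dots,e_i$ with $E(Y_i\mid e_1,\dots,e_{i-1})=0$. A second application of Lemma 5.1, together with (5.1), gives
$$N(F_t-nR)\le4^m\sum_{i=1}^nN(Y_i)\le16^{m+1}\kappa^2(\lambda+1)^2\,nR.$$
Raising to the power $m$ proves the proposition with $c=16^{m+1}\kappa^2(\lambda+1)^2$. $\square$

The proof of Theorem 2.1 is now complete.

### 5.2. The two cross-validation theorems

**PROOF OF LEMMA 3.1.** Let $h_n^*$ minimize $R_n$. Since $L_n\approx R_n$, (A.4) gives $R_n(h_n^*)\to0$. Hence $S_n(h_n^*)/R_n(h_n^*)\to1$ and $S_n(h_n^*)\to0$.

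Let $B_n=\{h:S_n(h)\le2S_n(h_n^*)\}$. By hypothesis, $S_n/R_n\to1$ along every sequence chosen from the sets $B_n$, and therefore uniformly on $B_n$. From $K_n(\hat h)\le K_n(h_n^*)$ and $K_n\approx S_n$ we get $S_n(\hat h)\le(1+o_p(1))S_n(h_n^*)$. In particular, $P\{\hat h\in B_n\}\to1$. Using $L_n\approx R_n$ at both ends,
$$L_n(\hat h)=(1+o_p(1))S_n(\hat h)\le(1+o_p(1))R_n(h_n^*)=(1+o_p(1))\inf_hL_n(h).\qquad\square$$

**PROOF OF THEOREM 3.1.** Write $\tau=\tau_n(h)$ and $s^2=n^{-1}\|\mathbf e_n\|^2$, and let $K_n$ be the criterion (1.2) minus $s^2$. The numerator of (1.2) equals $s^2+C_n-2\sigma^2\tau$, so
$$K_n=\frac{C_n-\sigma^2\tau^2+(s^2-\sigma^2)\tau(2-\tau)}{(1-\tau)^2}.$$
We apply Lemma 3.1 with
$$S_n=\frac{R_n-\sigma^2\tau^2}{(1-\tau)^2}.$$

We have $|\tau|\le\lambda$ and, by (A.7), $\sigma^2\tau^2\le\gamma_2\sigma^2v_n\le\gamma_2R_n$. Thus $S_n>0$ and
$$\Big|\frac{K_n}{S_n}-1\Big|\le\frac1{1-\gamma_2}\Big\{\Big|\frac{C_n}{R_n}-1\Big|+\frac{(2+\lambda)|s^2-\sigma^2|}{\sigma R_n^{1/2}}\Big\}.$$
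Here $C_n\approx R_n$, $s^2-\sigma^2=O_p(n^{-1/2})$ by (A.2), and $\inf_hnR_n(h)\to\infty$. It follows that $K_n\approx S_n$.

Next, $S_n\ge(1-\gamma_2)(1+\lambda)^{-2}R_n$. So if $R_n$ or $S_n$ tends to zero along a sequence $h_n$, then $R_n$, $v_n$ and $\tau$ all tend to zero along it. By (A.5), $\sigma^2\tau^2/R_n\le\tau^2/v_n\to0$, and hence $S_n(h_n)/R_n(h_n)\to1$. $\square$

**PROOF OF THEOREM 4.1.** Let $K_n$ be the criterion (1.3) minus $n^{-1}\|\mathbf e_n\|^2$. Because $\operatorname{tr}\tilde M_n(h)=0$, this is the function $C_n$ for the matrices $\tilde M_n(h)$. By (A.2), (A.8) and (A.9), Theorem 2.1 gives $K_n\approx\tilde R_n$. Condition (A.10) is the remaining hypothesis of Lemma 3.1 with $S_n=\tilde R_n$. $\square$

## REFERENCES

ALLEN, D. M. (1974). The relationship between variable selection and data augmentation and a method for prediction. *Technometrics* **16** 125–127.

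ANDREWS, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *J. Econometrics* **47** 359–377.

ARLOT, S. and BACH, F. (2009). Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884.

BAI, Z. and SILVERSTEIN, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, New York.

BONAMI, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20** 335–402.

CAUCHOIS, M., ALI, A. and DUCHI, J. (2021). A comment and erratum on "Excess optimism: How biased is the apparent error of an estimator tuned by SURE?" arXiv:2112.14353.

CHEN, X. (2014). A note on moment inequality for quadratic forms. arXiv:1404.1406.

CRAVEN, P. and WAHBA, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.* **31** 377–403.

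LI, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Statist.* **15** 958–975.

MALLOWS, C. L. (1973). Some comments on $C_p$. *Technometrics* **15** 661–675.

OSTROVSKY, E. and SIROTA, L. (2014). Sharp moment estimates for polynomial martingales. arXiv:1410.0739.

RICARD, É. and XU, Q. (2016). A noncommutative martingale convexity inequality. *Ann. Probab.* **44** 867–882.

RIO, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* **22** 146–163.

STONE, M. (1974). Cross-validatory choice and assessment of statistical predictions. *J. Roy. Statist. Soc. Ser. B* **36** 111–147.

WHITTLE, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5** 302–305.

ZIEMANN, I. (2025). An elementary proof of the Hanson–Wright inequality. arXiv:2509.00881.
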